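\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\QB}{\mathbb{Q}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Nonconvex Penalization without Spurious Minima:\\
The Least Bias and a Bernstein Function That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how much of the bias of the lasso a concave penalty can remove before spurious local minima appear. We impose no side constraint and no condition on the initialization. Consider a Gaussian design with $n$ samples and $p\ge n^{2+c}$ variables, and $k=o(n/\log p)$ large coefficients of equal magnitude. We prove that the smallest fraction of the lasso bias that can be guaranteed for all such signals, without spurious minima, is asymptotically
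\[
\frac kn\Big(1+\frac{\log(p/n)}{\log(n/(k\log p))}\Big).
\]
It is attained by an explicit Bernstein function, a combination of a logarithm and an iterated logarithm, for which the objective has exactly one critical point. We also locate the sharp transition for the logarithmic penalty. We show that the oracle property can be guaranteed without spurious minima if and only if $n\gg k(\log p)^{3/2}/\log\log p$. For general designs, a deterministic theorem controls every critical point of a Bernstein penalty that grows at least logarithmically. In contrast, the bounded penalties in common use have exponentially many spurious minima.
\end{abstract}

\section{Introduction}

Concave penalties are used in sparse estimation to reduce bias. A penalty $P$ with slope $\lambda$ at the origin shrinks a large coefficient of size $a$ by about $P'(a)$. This amount is $\lambda$ for the lasso \citep{Tib96}, and it is zero for SCAD \citep{FL01} and MCP \citep{Zha10}. The price is a nonconvex objective. When there are more variables than samples, every nonlinear concave penalty has to pay it.

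\citet{Zha15} proposed to take $P$ from the class of Bernstein functions, which contains the KEP, LOG, LFR and EXP penalties. That paper gives an oracle property for the global minimizer in fixed dimension, and studies the convergence of coordinate descent to some critical point. One would like the two results to describe the same estimator. This is so if the objective has only one critical point, and we are led to the following question. \emph{How small can $P'(a)$ be if the objective is to have no spurious local minimum anywhere, and which penalty does best?}

The existing theory restricts the points under consideration. \citet{ZZ12} proved uniqueness among sparse local solutions. \citet{FXZ14}, \citet{WLZ14} and \citet{FZ19} treated local solutions reached from the lasso or along a solution path. The closest work is that of \citet{LW15,LW17}, who controlled all stationary points, and proved uniqueness, after adding a side constraint on the $\ell_1$-norm. On the negative side, \citet{ZWJ17} constructed special designs on which separable penalties have bad local minima, and \citet{GZ17} studied barriers for the cardinality-constrained problem. For LOG, \citet{MRO26} studied recovery thresholds by message passing and the replica method. To our knowledge, the question above has not been answered.

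The answer is governed by the function $sP'(s)$, whose limit at infinity appears as a technical quantity in the appendix of \citet{Zha15}. Our contributions are as follows.
\begin{itemize}
\item We determine the least bias that can be guaranteed without spurious minima, with its exact constant (Theorem~\ref{thm:opt}). The lower bound covers concave penalties in general. It is attained by the Bernstein function proportional to
\[
\log(1+t)+\log(p/n)\,\log\big(1+\log(1+t)\big).
\]
\item We find the sharp value of the sparsity parameter at which LOG passes from a single critical point to spurious minima (Theorem~\ref{thm:log}). We also find the sample size, of order $k(\log p)^{3/2}/\log\log p$, at which the oracle property becomes compatible with the absence of such minima (Theorem~\ref{thm:oracle}).
\item We show that no side constraint is needed when $sP'(s)$ stays away from zero at infinity (Theorem~\ref{thm:det}). The error bound is deterministic and allows any nonnegative convex loss with restricted strong convexity. When $sP'(s)$ decays polynomially, there are exponentially many spurious minima (Theorem~\ref{thm:many}).
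\end{itemize}

Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:bern} relates critical points to the growth of the penalty, and Section~\ref{sec:sharp} states the sharp thresholds. Section~\ref{sec:conv} draws the consequences for algorithms, and Section~\ref{sec:concl} concludes. The appendices contain the auxiliary results and the proofs.

\section{Preliminaries}\label{sec:prel}

By a \emph{penalty} we mean a concave, nondecreasing, differentiable function $P$ on $[0,\infty)$ with $P(0)=0$ and $P'(0)=\lambda\in(0,\infty)$. Its maximum concavity $\zeta\in[0,\infty]$ is the Lipschitz constant of $P'$. For a nonnegative, convex, differentiable loss $L$, let
\[
F(b)=L(b)+\sum_{j=1}^pP(|b_j|),\qquad b\in\RB^p .
\]
A point $b$ is \emph{critical} if $z=-\nabla L(b)$ satisfies $z_j=\sgn(b_j)P'(|b_j|)$ when $b_j\neq0$, and $|z_j|\le\lambda$ when $b_j=0$. Every local minimizer is critical.

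The true vector $b^*$ has support $S$ of size $k\ge1$. We call a local minimizer \emph{spurious} if its support is disjoint from $S$, so that it misses every relevant variable. We call $b^*$ \emph{flat with amplitude $a$} if $|b_j^*|=a$ for all $j\in S$. We write $\|\cdot\|$ for the Euclidean norm and $\RB^A$ for the vectors supported in $A$. In regression, $y=Xb^*+\varepsilon$ and $L(b)=\frac12\|y-Xb\|^2$. The $n\times p$ matrix $X$ has columns $x_j$, and $X_A$ consists of those indexed by $A$.

\paragraph{The Gaussian model.} The entries of $X$ are independent $N(0,1/n)$, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. We let $n\to\infty$ with $p\ge3n$ and $k\log p=o(n)$. The vector $b^*$, the noise level and the penalty are deterministic and may vary with $n$. ``With high probability'' (w.h.p.) means with probability tending to one. The oracle estimator $\hat b^o$ is the least squares estimator on $\RB^S$. We put
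\[
d=\frac n{\log p},\qquad \ell=\log\frac pn,\qquad \theta=\frac12\log\frac dk,\qquad W^2=\|b^*\|^2+n\sigma^2 .
\]
Thus $\theta\to\infty$ and $y\sim N(0,W^2I_n/n)$. Our thresholds are expressed through the increasing concave function
\[
D(u)=\frac{nu}{u+\ell},\qquad u\ge0 .
\]
It measures how many columns of $X$ are needed to form a submatrix with a singular value as small as $e^{-u}$. In Section~\ref{sec:sharp} we assume that
\begin{equation}\label{eq:H}
p\ge n^{2+c}\quad\text{for some fixed } c>0 .
\end{equation}
Then $\frac12\log p\le\ell\le\log p$ and $\theta\le\ell/2$, and
\begin{equation}\label{eq:D}
\tfrac12\,d\min\{u,\log p\}\le D(u)\le 2du .
\end{equation}

\section{Critical Points under Bernstein Penalty Functions}\label{sec:bern}

A Bernstein function is a nonnegative function whose derivative is completely monotone. The class is closed under positive combinations and under composition \citep{SSV10}. We consider those with $\Phi(0)=0$, $\Phi'(0)=1$ and $-\infty<\Phi''(0)<0$, so that $\Phi'$ is the Laplace transform of a probability distribution. The associated penalty is
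\begin{equation}\label{eq:P}
P(s)=\frac\lambda\alpha\,\Phi(\alpha s),\qquad\alpha>0,
\end{equation}
and it has $\zeta=\lambda\alpha|\Phi''(0)|$. We say that $\Phi$ is \emph{normalized} if $\Phi''(0)=-1$, which can be arranged by rescaling $\alpha$. Define
\[
\psi(t)=t\,\Phi'(t)\qquad\text{and}\qquad\kappa_0=\inf_{t\ge1}\psi(t)\in[0,1].
\]
Since $\Phi'$ is nonincreasing, $\psi(t)\ge\kappa_0\min\{1,t\}$ for all $t\ge0$. If $\kappa_0>0$, then $\Phi$ grows at least logarithmically and $F$ is coercive.

\subsection{Properties}

Our starting point is a comparison between an arbitrary critical point and the optimal value of the lasso,
\[
F_1=\min_v\{L(v)+\lambda\|v\|_1\}.
\]

\begin{lemma}\label{lem:key}
For any penalty, every critical point $b$ of $F$ satisfies
\begin{align}
L(b)+\sum_{j=1}^p|b_j|P'(|b_j|)&\le F_1,\label{eq:key1}\\
L(b)+\sum_{j\notin S}|b_j|P'(|b_j|)&\le L(b^*)+\lambda\min\big\{\|b^*\|_1,\ \|(b-b^*)_S\|_1\big\}.\label{eq:key2}
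\end{align}
\end{lemma}

For the penalty \eqref{eq:P} the summands equal $(\lambda/\alpha)\psi(\alpha|b_j|)$. When $\kappa_0>0$, the lemma therefore limits the number of large coordinates of $b$, however large they are. This replaces the side constraint. We use the following standard assumptions, with positive constants $\gamma$, $\Gamma$ and $d_0$.

\begin{description}
\item[Assumption 1] We have $\|\nabla L(b^*)\|_\infty\le\lambda/2$ and $k\le d_0/64$. Moreover,
\[
\langle\nabla L(b^*+v)-\nabla L(b^*),v\rangle\ge\gamma\|v\|^2
\]
whenever $\|v\|_1\le\sqrt{d_0}\|v\|$ and $\|v\|\le\lambda\sqrt{d_0}/\gamma$.
\item[Assumption 2] The loss is least squares, $k\le\gamma d_0/(300\Gamma)$, and $\|Xv\|^2\le\Gamma\|v\|^2$ whenever $v$ has at most $d_0$ nonzero entries.
\end{description}

\begin{theorem}\label{thm:det}
Let $P$ be given by \eqref{eq:P}, where $\Phi$ is normalized and $\kappa_0>0$. Suppose that Assumption~1 holds and that
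\[
\alpha\le\min\Big\{\frac{\gamma}{2\lambda},\ \frac{\kappa_0\lambda d_0}{16F_1}\Big\}.
\]
Then every critical point of $F$ in $\RB^p$ satisfies $\|b-b^*\|\le4\lambda\sqrt k/\gamma$. If Assumption~2 also holds, then $F$ has exactly one critical point, which is its global minimizer.
\end{theorem}

\paragraph{Remark 1} Assumption~1 is a restricted strong convexity condition of the kind also used for the logistic loss \citep{NRWY12}. Because the theorem is deterministic, $\alpha$ may be chosen from the data after computing $F_1$. In the Gaussian model with $\lambda\ge4\sigma\sqrt{\log p}$, both assumptions hold w.h.p.\ with $\gamma=1/4$, $\Gamma=4$ and $d_0=d/16$ (Lemma~\ref{lem:gauss}).

\medskip
Some condition on the growth of the penalty is necessary.

\begin{theorem}\label{thm:many}
In the Gaussian model, let $P$ be any penalty such that
\begin{equation}\label{eq:sublog}
\sup_{s\ge2^{n/3}W}sP'(s)\le n^{-6}\,W\min\{\lambda,W\}.
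\end{equation}
Then w.h.p.\ $F$ has at least $2^{n/2}$ spurious local minimizers.
\end{theorem}

\subsection{Examples}

The generalized Gamma family studied by \citet{Zha15} is defined by $\Phi_\rho'(t)=(1+(1-\rho)t)^{-1/(1-\rho)}$ for $\rho<1$, and by $\Phi_1'(t)=e^{-t}$. All its members are normalized. Table~\ref{tab} lists four of them.

\begin{table}[ht]
\centering
\caption{The function $\psi$ in the generalized Gamma family.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\hline
 & $\rho$ & $\Phi(t)$ & $\psi(t)$ & $\kappa_0$ & $\psi(\infty)$\\
\hline
KEP & $-1$ & $\sqrt{1+2t}-1$ & $t/\sqrt{1+2t}$ & $1/\sqrt3$ & $\infty$\\
LOG & $0$ & $\log(1+t)$ & $t/(1+t)$ & $1/2$ & $1$\\
LFR & $1/2$ & $2t/(2+t)$ & $4t/(2+t)^2$ & $0$ & $0$\\
EXP & $1$ & $1-e^{-t}$ & $te^{-t}$ & $0$ & $0$\\
\hline
\end{tabular}
\end{table}

For $\rho\le0$ we have $\kappa_0>0$, and Theorem~\ref{thm:det} applies. For fixed $\rho>0$ we have $\psi(t)\le Ct^{-c}$ with constants $C,c>0$. Hence \eqref{eq:sublog} holds for large $n$ whenever $\lambda$ and $1/\alpha$ are at most $e^{o(n)}W$. The family thus divides exactly at LOG. Condition \eqref{eq:sublog} also holds for SCAD and MCP, provided that they become constant before $2^{n/3}W$.

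The minimizers in Theorem~\ref{thm:many} have very large norm. Those found in Theorem~\ref{thm:log} below have asymptotically the same norm as $b^*$.

\section{Sharp Thresholds in Sparse Estimation}\label{sec:sharp}

Throughout this section we work in the Gaussian model and assume \eqref{eq:H}.

\subsection{Penalties of Logarithmic Growth}

As $\alpha$ increases, the penalty \eqref{eq:P} moves from the $\ell_1$-norm toward the $\ell_0$-norm. The next theorem says where on this path spurious minima appear.

\begin{theorem}\label{thm:log}
Let $P$ be given by \eqref{eq:P}, where $\Phi$ is a fixed normalized Bernstein function with $\lim_{t\to\infty}\psi(t)=\kappa\in(0,\infty)$. Suppose that $\lambda\ge4\sigma\sqrt{\log p}$ and $\lambda\alpha\le\kappa_0/20$.
\begin{enumerate}
\item[\emph{(a)}] If $\limsup\alpha\|b^*\|_1/D(\theta)<\kappa$, then w.h.p.\ $F$ has exactly one critical point.
\item[\emph{(b)}] Suppose that $b^*$ is flat and $\log(1/(\lambda\alpha))=o(\theta)$. If $\alpha\|b^*\|_1/D(\theta)\to\kappa'\in(\kappa,\infty)$, then w.h.p.\ $F$ has a spurious local minimizer.
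\end{enumerate}
\end{theorem}

For LOG with a fixed maximum concavity $\lambda\alpha\le1/40$, the transition is therefore at
\[
\alpha\|b^*\|_1=\frac{n\log(d/k)}{\log(d/k)+2\log(p/n)} .
\]

\subsection{The Least Biased Penalty}

We first describe the mechanism informally. About $D(\log(M/\lambda))$ irrelevant columns with coefficients near $M$ can fit $y$ closely. If we shrink all these coefficients by a fraction $t$, the penalty falls by $tD(\log(M/\lambda))MP'(M)$. The fit is restored by adding $tb^*$, which costs $t\lambda\|b^*\|_1$. To make every such fit unstable we need
\[
D\big(\log(M/\lambda)\big)\,MP'(M)>\lambda\|b^*\|_1\quad\text{at all large scales } M .
\]
This suggests taking $\psi(t)$ proportional to $1/D(\log t)$. Such a choice is available among Bernstein functions:
\begin{equation}\label{eq:star}
\Phi_\star(t)=\frac{\log(1+t)+\ell\,\log\big(1+\log(1+t)\big)}{1+\ell}.
\end{equation}
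It has $\Phi_\star'(0)=1$ and $-2<\Phi_\star''(0)<-1$. Put
\[
\beta_\star=\frac{k}{D(2\theta)}=\frac kn\Big(1+\frac{\log(p/n)}{\log(n/(k\log p))}\Big).
\]

\begin{theorem}\label{thm:opt}
Suppose that $\lambda\ge4\sigma\sqrt{\log p}$ and $\|b^*\|_1/(\lambda d)\to\infty$. Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[\emph{(a)}] Let $P$ be given by \eqref{eq:P} with $\Phi=\Phi_\star$ and
\[
\alpha=\frac{(1-\delta)\,n}{(1+\ell)\|b^*\|_1}.
\]
Then w.h.p.\ $F$ has exactly one critical point $\hat b$. If $b^*$ is flat with amplitude $a$, then w.h.p.\ $\supp(\hat b)=S$, and
\[
P'(a)=\frac{1+o(1)}{1-\delta}\,\lambda\beta_\star,\qquad
\|\hat b-\hat b^o\|=(1+o_P(1))\sqrt k\,P'(a).
\]
\item[\emph{(b)}] Let $b^*$ be flat with amplitude $a\le\lambda p^{O(1)}$. Let $P$ be any penalty with $P'(0)=\lambda$ and
\[
P'(a)\le(1-\delta)\,\frac{\lambda k}{D(\log(a/\lambda))}.
\]
Then w.h.p.\ $F$ has a spurious local minimizer.
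\end{enumerate}
\end{theorem}

\paragraph{Remark 2} For $a/\lambda=(d/k)^{1+o(1)}$, the bound in (b) is $(1-\delta+o(1))\lambda\beta_\star$. Hence $\beta_\star$ is asymptotically the smallest relative bias $P'(a)/\lambda$ that can be guaranteed for all amplitudes $a\gg\lambda d/k$. This remains so if the penalty is chosen with knowledge of $a$. At a particular larger amplitude $a/\lambda=(d/k)^s$ with $s>1$, the two parts differ by a factor of at most $s$, and we do not determine the best constant there.

\paragraph{Remark 3} If $\log\log p=o(\log(n/k))$, then
\[
\beta_\star\sim\frac kn\cdot\frac{\log(p/k)}{\log(n/k)} .
\]
At the transition in Theorem~\ref{thm:log}, LOG has relative bias asymptotic to $k/D(\theta)$. This exceeds $\beta_\star$ by a factor between $3/2$ and $2$.

\subsection{The Oracle Property}

Let $\sigma>0$. We say that $\hat b$ has the \emph{oracle property} if w.h.p.\ $\supp(\hat b)=S$, and $\|\hat b-\hat b^o\|=o_P(\sigma\sqrt k)$. The second condition makes the distance to the oracle negligible compared with the error of the oracle itself.

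\begin{theorem}\label{thm:oracle}
Let $b^*$ be flat with amplitude $a$, where $a/(\sigma\log p)\to\infty$. Put
\[
n_\star=\frac{k(\log p)^{3/2}}{\log\log p}.
\]
\begin{enumerate}
\item[\emph{(a)}] Suppose that $n/n_\star\to\infty$. Take LOG with $\lambda=4\sigma\sqrt{\log p}$ and $\alpha=\min\{1/(40\lambda),\,D(\theta)/(2ka)\}$. Then w.h.p.\ $F$ has exactly one critical point, and it has the oracle property.
\item[\emph{(b)}] Suppose that $n=O(n_\star)$ and $a\le\sigma(\log p)^{O(1)}$. Let $P$ be any penalty, with any slope at the origin, for which some critical point of $F$ has the oracle property. Then w.h.p.\ $F$ also has a spurious local minimizer.
\end{enumerate}
\end{theorem}

\paragraph{Remark 4} Part (b) concerns the shape of the objective and is not a computational lower bound. Well-initialized or constrained methods attain oracle behavior with $n$ of order $k\log p$ \citep{WLZ14,LW17}. In the range $k\log p\ll n\lesssim n_\star$, they do so in the presence of spurious minima of the unconstrained objective, whichever penalty is used.

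\section{Convergence Analysis}\label{sec:conv}

When the critical point is unique, the initialization is irrelevant to the limit. We state this for cyclic coordinate descent with exact coordinate minimization \citep{MFH11,Zha15}, and for reweighted $\ell_1$ minimization \citep{CWB08,ZL08},
\[
b^{(t+1)}\in\arg\min_b\Big\{L(b)+\sum_{j=1}^pP'(|b_j^{(t)}|)\,|b_j|\Big\}.
\]

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:det}, including Assumption~2, both algorithms converge to the global minimizer of $F$ from every starting point in $\RB^p$. The same holds w.h.p.\ under the conditions of Theorem~\ref{thm:log}(a), \ref{thm:opt}(a) or \ref{thm:oracle}(a).
\end{corollary}

\section{Conclusion}\label{sec:concl}

We have shown that the behavior of $sP'(s)$ at large $s$ decides whether concave penalized regression has spurious minima. A small bias has to be kept in order to exclude them. We have computed the best uniform bound on this bias, and found that restricting attention to Bernstein functions costs nothing in attaining it. Our sharp lower bounds assume a Gaussian design, a flat signal and $p\ge n^{2+c}$. The constants for smaller $p$, and the best constant at each larger amplitude in Remark~2, remain open.

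\appendix

\section{Several Auxiliary Results}

We write $\Delta=b-b^*$. Constants $C,c>0$ may change from line to line and may depend on quantities that are fixed as $n\to\infty$. In the Gaussian model $n$ is taken sufficiently large, and minimizers are chosen measurably.

\subsection{Deterministic Results}

The first lemma adapts the cone argument of \citet{LW15} and the uniqueness argument for sparse solutions of \citet{ZZ12}. Define
\[
N(b)=\sum_{j\notin S}\min\{1,\zeta|b_j|/\lambda\}^2 .
\]

\begin{lemma}\label{lem:local}
Suppose that Assumption~1 holds and $\zeta\le\gamma/2$. Then every critical point with $N(b)\le d_0/16$ satisfies $\|\Delta\|\le4\lambda\sqrt k/\gamma$. If Assumption~2 also holds, there is at most one such point.
\end{lemma}

\begin{proof}
Let $G=\langle\nabla L(b)-\nabla L(b^*),\Delta\rangle\ge0$. Criticality gives
\[
G\le\lambda\|\Delta_S\|_1-\sum_{j\notin S}|b_j|P'(|b_j|)+\frac\lambda2\|\Delta\|_1 .
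\]
Since $\lambda-P'(s)\le\min\{\lambda,\zeta s\}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cone}
G+\frac\lambda2\|\Delta\|_1\le2\lambda\|\Delta_S\|_1+\sum_{j\notin S}|b_j|\big(\lambda-P'(|b_j|)\big)\le\lambda\big(2\sqrt k+\sqrt{N(b)}\big)\|\Delta\| .
\end{equation}
The right side is at most $\frac\lambda2\sqrt{d_0}\|\Delta\|$, so $\|\Delta\|_1\le\sqrt{d_0}\|\Delta\|$. Put $r_0=\lambda\sqrt{d_0}/\gamma$. Assumption~1 and the convexity of $L$ along the segment from $b^*$ to $b$ give $G\ge\gamma\|\Delta\|\min\{\|\Delta\|,r_0\}$. As $G\le\gamma r_0\|\Delta\|/2$, we have $\|\Delta\|<r_0$. Using $\lambda\sqrt{N(b)}\le\zeta\|\Delta\|$ in \eqref{eq:cone}, we obtain
\[
\gamma\|\Delta\|^2\le G\le2\lambda\sqrt k\|\Delta\|+\frac\gamma2\|\Delta\|^2 .
\]
Hence $\|\Delta\|\le4\lambda\sqrt k/\gamma$ and $G\le16\lambda^2k/\gamma$.

Under Assumption~2 we have $G=\|X\Delta\|^2$ and $\Gamma\ge\gamma$. Let $U\subset\supp(b)\setminus S$ with $|U|\le d_0$. For $j\in U$, criticality gives $|x_j^TX\Delta|\ge\lambda/2-\zeta|b_j|$. Therefore
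\[
\frac\lambda2\sqrt{|U|}\le\sqrt{\Gamma G}+\zeta\|\Delta\|\le6\lambda\sqrt{k\Gamma/\gamma}.
\]
Since $144k\Gamma/\gamma<\lfloor d_0\rfloor$, it follows that $|\supp(b)\setminus S|\le144k\Gamma/\gamma$. The difference $v$ of two such critical points thus has at most $d_0$ nonzero entries, and so $\|Xv\|^2\ge\gamma\|v\|^2$. On the other hand, $s\mapsto P(|s|)+\zeta s^2/2$ is convex. Subtracting the two criticality conditions gives $\|Xv\|^2\le\zeta\|v\|^2$. Hence $v=0$.
\end{proof}

The next observation underlies the primal-dual witness method \citep{Wai09,LW17}.

\begin{lemma}\label{lem:ext}
Let $L$ be the least squares loss and let $A\subset A'$. Suppose that $b$ is a local minimizer of $F$ on $\RB^A$, and that $|x_j^T(y-Xb)|<\lambda$ for all $j\in A'\setminus A$. Then $b$ is a local minimizer of $F$ on $\RB^{A'}$.
\end{lemma}

\begin{proof}
For $v\in\RB^A$ and $w\in\RB^{A'\setminus A}$, convexity of $L$ gives
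\[
F(v+w)\ge F(v)+\sum_{j\in A'\setminus A}\big\{P(|w_j|)-|x_j^T(y-Xv)|\,|w_j|\big\}.
\]
Each summand is nonnegative when $v$ is near $b$ and $w$ is near $0$.
\end{proof}

\subsection{Results on the Gaussian Model}

If $r$ is independent of $x_j$, then
\begin{equation}\label{eq:tail}
\Pr\big(|x_j^Tr|>2\|r\|/\sqrt d\big)\le2p^{-2},
\end{equation}
which allows a union bound over $j$. For $j\in S$ we can write $x_j=(b_j^*/W^2)y+\tilde x_j$. Here $\tilde x_j$ is a centered Gaussian vector with covariance at most $I_n/n$, independent of $(y,X_{S^c})$. So if $b^*$ is flat and $r$ is a function of $(y,X_{S^c})$, then w.h.p.
\begin{equation}\label{eq:true}
\max_{j\in S}|x_j^Tr|\le\frac{a\,|y^Tr|}{W^2}+\frac{2\|r\|}{\sqrt d}.
\end{equation}

We use two published bounds for a standard Gaussian matrix $Z$ with $n$ rows and $m$ columns. First, let $\mathcal T$ be a set of unit vectors with Gaussian width $w(\mathcal T)$. By the comparison theorem of \citet{Gor88} and Gaussian concentration, with probability at least $1-2e^{-t^2/2}$,
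\begin{equation}\label{eq:gordon}
\sqrt{n-1}-w(\mathcal T)-t\le\|Zv\|\le\sqrt n+w(\mathcal T)+t\quad\text{for all }v\in\mathcal T .
\end{equation}
The whole sphere has width at most $\sqrt m$. In particular, the eigenvalues of $X_S^TX_S$ are w.h.p.\ $1+o(1)$. Second, for $2\le m\le n$ and $q=n-m+1$,
\begin{equation}\label{eq:cd}
\Pr\big(\sigma_{\min}(Z)\le\epsilon\sqrt n\big)\le(en\epsilon/q)^q\qquad(\epsilon>0);
\end{equation}
see \citet{CD05} and \citet[Proposition~A.3]{HMT11}.

\begin{lemma}\label{lem:gauss}
Let $d_0=d/16$. In the Gaussian model the following hold w.h.p.
\begin{enumerate}
\item[\emph{(i)}] We have $\frac12\|v\|\le\|Xv\|\le2\|v\|$ whenever $\|v\|_1\le\sqrt{d_0}\|v\|$. Moreover, $\|Xv\|\le C(\|v\|+\|v\|_1/\sqrt d)$ for all $v$.
\item[\emph{(ii)}] We have $\|X^T\varepsilon\|_\infty\le2\sigma\sqrt{\log p}$ and $\|\varepsilon\|^2\le2n\sigma^2$.
\item[\emph{(iii)}] For every $A$ with $1\le|A|<n$, we have $\sigma_{\min}(X_A)\ge\exp\{-(|A|\ell+3n)/(n-|A|)\}$.
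\end{enumerate}
\end{lemma}

\begin{proof}
The unit vectors in the cone of (i) have width at most $\sqrt{2d_0\log(2p)}=(1+o(1))\sqrt{n/8}$, so \eqref{eq:gordon} applies. The second claim of (i) follows by sorting the entries of $v$ and splitting them into blocks of size $\lfloor d_0\rfloor$. Part (ii) follows from $\|\varepsilon\|^2=(1+o_P(1))n\sigma^2$ and a Gaussian union bound.

In (iii), the case $|A|=1$ follows from (i). For $|A|=m\ge2$, note that $\binom pm\le e^{m\ell+n}$ and $(en/q)^q\le e^n$. By \eqref{eq:cd}, the claim fails for some set of size $m$ with probability at most $e^{-n}$. We then sum over $m$.
\end{proof}

Let $\mathcal E$ be the event in Lemma~\ref{lem:gauss}. If $\lambda\ge4\sigma\sqrt{\log p}$, then on $\mathcal E$ Assumptions~1 and~2 hold with $\gamma=1/4$ and $\Gamma=4$, and $L(b^*)\le\lambda^2d_0$. For the penalty \eqref{eq:P} and a critical point $b$, put
\[
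t_j=\alpha|b_j|,\qquad T=\frac{\alpha\|\Delta\|}{\sqrt d},\qquad V=\alpha\|b^*\|_1+\lambda\alpha d_0 .
\]
On $\mathcal E$, inequality \eqref{eq:key2} gives
\begin{equation}\label{eq:budget}
\frac\alpha\lambda L(b)+\sum_{j\notin S}\psi(t_j)\le V
\qquad\text{and}\qquad
\sum_{j\notin S}\psi(t_j)\le\lambda\alpha d_0+T\sqrt{kd}.
\end{equation}
The next lemma shows that a distant critical point has many large coordinates, which forces $V$ to be large.

\begin{lemma}\label{lem:spread}
Assume \eqref{eq:H}, $\lambda\ge4\sigma\sqrt{\log p}$, $\lambda\alpha\le1/8$ and $\Phi''(0)\ge-2$. Fix $K\ge1$ and $\epsilon\in(0,1/2)$. There is a constant $C_0=C_0(K,\epsilon)$ such that on $\mathcal E$ every critical point with $T^\epsilon>C_0(1+V/d)$ satisfies
\[
V\ge(1-2\epsilon)\,D(\log T)\inf_{K\le t\le T}\psi(t).
\]
\end{lemma}

\begin{proof}
Take $C_0$ so large that $T>\max\{K,e^{4/\epsilon}\}$. Let $U=\{j\notin S:t_j\le K\}$, and let $A$ be its complement in $\{1,\dots,p\}$. Since $\Phi'$ is the Laplace transform of a distribution with mean at most $2$, Jensen's inequality gives
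\begin{equation}\label{eq:jensen}
\psi(t)\ge e^{-2K}t\qquad(0\le t\le K).
\end{equation}
By \eqref{eq:budget}, $\alpha\|\Delta_U\|_1\le e^{2K}V$ and $\alpha^2\|\Delta_U\|^2\le Ke^{2K}V$. We also have
\[
\alpha\|X\Delta\|\le\alpha\sqrt{2L(b)}+\alpha\sqrt{2L(b^*)}\le2\sqrt{2\lambda\alpha V}\le\sqrt V .
\]
By Lemma~\ref{lem:gauss}(i), both $\alpha\|\Delta_U\|$ and $\alpha\|X_A\Delta_A\|$ are thus at most $C\sqrt d\,(1+V/d)$.

Suppose that $|A|\le(1-\epsilon)D(\log T)$. Then $n-|A|\ge\epsilon n$ and $|A|\ell/(n-|A|)\le(1-\epsilon)\log T$. Lemma~\ref{lem:gauss}(iii) gives $\sigma_{\min}(X_A)\ge e^{-3/\epsilon}T^{\epsilon-1}$. Hence
\[
T\sqrt d\le\alpha\|\Delta_U\|+\alpha\|\Delta_A\|\le CT^{1-\epsilon}\sqrt d\,(1+V/d),
\]
which is impossible if $C_0\ge C$. So $|A|>(1-\epsilon)D(\log T)$.

At most $d$ indices $j\notin S$ have $t_j>T$, and $k\le d$. Moreover, $2d\le\epsilon D(\log T)$ by \eqref{eq:D}. Thus at least $(1-2\epsilon)D(\log T)$ indices $j\notin S$ have $K<t_j\le T$. The claim follows from \eqref{eq:budget}.
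\end{proof}

\begin{lemma}\label{lem:witness}
In the Gaussian model, let $\lambda\ge4\sigma\sqrt{\log p}$ and $\zeta\le1/4$. Then w.h.p.\ $F$ has a critical point $\hat b\in\RB^S$ with $\|\hat b-b^*\|_\infty\le4\lambda$. For any penalty and any critical point $\hat b\in\RB^S$, with $z=-\nabla L(\hat b)$,
\begin{equation}\label{eq:bias}
(\hat b^o-\hat b)_S=(X_S^TX_S)^{-1}z_S .
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{eq:bias} is a restatement of $X_S^T(y-X\hat b)=z_S$. W.h.p.\ $F$ is $\frac12$-strongly convex on $\RB^S$. Let $\hat b$ be its minimizer there, with residual $r$. The same identity gives $\|r\|^2\le\|\varepsilon\|^2+2k\lambda^2\le\lambda^2d/5$. Since $r$ is independent of $X_{S^c}$, \eqref{eq:tail} shows that $\hat b$ is w.h.p.\ critical in $\RB^p$.

For $j\in S$, let $b^{[j]}$ minimize $F$ on $\RB^S$ subject to $b_j=b_j^*$. Its residual $r^{[j]}$ is independent of $x_j$ and obeys the same bound as $r$. So w.h.p.\ $|x_j^Tr^{[j]}|\le\lambda$ for all $j\in S$. Then $F$ restricted to $\RB^S$ has a subgradient of norm at most $2\lambda$ at $b^{[j]}$. By strong convexity, $|\hat b_j-b_j^*|\le\|\hat b-b^{[j]}\|\le4\lambda$.
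\end{proof}

\subsection{Construction of Spurious Minima}

All three lower bounds of Section~\ref{sec:sharp} come from the next lemma. We show that the irrelevant columns are statistically indistinguishable from columns in which a second explanation of $y$ has been planted. Transferring properties from a planted model is a familiar device \citep{AC08}, and the second moment formula in Step~1 is of the type used by \citet{RXZ19}. We plant continuously distributed coefficients, which is what gives the exact function $D$.

\begin{lemma}\label{lem:decoy}
In the Gaussian model, assume \eqref{eq:H}. Let $b^*$ be flat with $n\sigma^2\le ka^2$, and let $P$ be any penalty. Fix $\eta\in(0,1/8]$. For sequences of integers $m$ and positive numbers $M$ and $R$, put
\[
u=\log\frac{M\sqrt m}{R},\qquad Q=\frac{mM\,P'((1-2\eta)M)}{\lambda ka}.
\]
Suppose that
\begin{enumerate}
\item[\emph{(i)}] $(1+\eta)D(u)\le m\le(1-\eta)n$ and $mM^2\ge ka^2$;
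\item[\emph{(ii)}] $Q\le1-4\eta$;
\item[\emph{(iii)}] $Q\lambda\sqrt k=o(R)$, \ $R=o(a\sqrt k)$, \ $R^2=O(\min\{\lambda^2d,\lambda ka\})$ \ and \ $\lambda=o(M)$.
\end{enumerate}
Then w.h.p.\ $F$ has a spurious local minimizer, of norm $(1+o(1))M\sqrt m$.
\end{lemma}

\begin{proof}
The hypotheses imply $u\to\infty$. Put $Y=M\sqrt m$, $\omega=R/u$ and $\epsilon_0=\omega/Y$, so that $\log(1/\epsilon_0)=(1+o(1))u$. In Steps~1 and~2 we condition on $y$, which is independent of $X_{S^c}$. We may assume that $\frac12a\sqrt k\le\|y\|\le2a\sqrt k$, and all estimates are uniform over such $y$.

\emph{Step 1: the planted model.} Fix $m$ disjoint blocks in $S^c$, each of size $B=\lfloor(p-k)/m\rfloor\ge p/(2n)$. Let $\xi$ be uniform on
\[
\Omega=\big\{\xi\in\RB^m:\ \|\xi\|=1,\ \ 1-\eta\le\sqrt m\,\xi_i\le1+\eta\ \text{ for all } i\big\}.
\]
Independently choose one index uniformly from each block. Let $v\in\RB^{S^c}$ be the unit vector with entry $\xi_i$ at the index chosen in block $i$, and zeros elsewhere. Write $\phi_s$ for the density of $N(0,sI_n/n)$. Define the law $\QB$ of $(v,X_{S^c})$ by giving it the density
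\[
\phi_{\omega^2}(y-YXv)\big/\phi_{Y^2+\omega^2}(y)
\]
with respect to the product law. Let $\Lambda$ be the average of this density over $v$. It is the likelihood ratio of $X_{S^c}$, and $\EB\Lambda=1$. We claim that $\EB\Lambda^2\to1$.

Take an independent copy $(v',\xi')$ and put $\tau=\langle v,v'\rangle/(1+\epsilon_0^2)\in[0,1)$. The formula for the bivariate normal density gives
\[
\EB\Lambda^2=\EB\Big[(1-\tau^2)^{-n/2}\exp\Big(\frac{n\|y\|^2}{Y^2+\omega^2}\cdot\frac{\tau}{1+\tau}\Big)\Big]\le\EB\big[(1-\tau)^{-n/2}e^{4n\tau}\big].
\]
Let $J$ be the number of blocks in which $v$ and $v'$ use the same index. It is binomial with parameters $m$ and $1/B$, and it is independent of $(\xi,\xi')$. Each product $\xi_i\xi_i'$ lies between $1/(2m)$ and $2/m$, so
\[
\langle v,v'\rangle\le\min\Big\{\frac{2J}m,\ 1-\frac{m-J}{2m},\ \langle\xi,\xi'\rangle\Big\}.
\]

On the event $J\le(1-\eta/4)m$ we have $\tau\le1-\eta/8$, and the integrand is at most $e^{CnJ/m}$. This event therefore contributes at most
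\[
\big(1+e^{Cn/m}/B\big)^m\le\exp\big(2n^2e^{Cn/m}/p\big)\to1 .
\]
Here we used \eqref{eq:H} and $n/m\le1+\ell/u=o(\log p)$.

The complementary event has probability at most $2^mB^{-(1-\eta/4)m}\le4^me^{-(1-\eta/4)m\ell}$. Put $\chi=\|\xi-\xi'\|$. Then $1-\tau\ge\max\{\chi,\epsilon_0\}^2/4$, and the integrand is at most $C^n\max\{\chi,\epsilon_0\}^{-n}$. The set $\Omega$ has normalized surface measure at least $c^m$, because it contains the direction of every vector in $[1,1+\eta]^m$, and this cube has standard Gaussian measure $c^m$. A spherical cap of chordal radius $s$ has measure at most $s^{m-1}$. Thus $\Pr(\chi\le s)\le C^ms^{m-1}$, and
\[
\EB\max\{\chi,\epsilon_0\}^{-n}\le\sum_{i\ge0}C^m(2^{i+1}\epsilon_0)^{m-1}(2^i\epsilon_0)^{-n}\le C^n\epsilon_0^{-(n-m+1)} .
\]
By independence, the complementary event contributes at most
\[
\exp\big\{Cn-(1-\eta/4)m\ell+(1+o(1))(n-m)u\big\}.
\]
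Condition (i) and the identity $\ell D(u)=(n-D(u))u$ give $m\ell\ge(1+\eta)(n-m)u$. Also $n-m\ge\eta n$. The exponent is therefore at most $Cn-\eta^2nu/3$, which tends to $-\infty$.

This proves the claim. Hence the law of $X_{S^c}$ under $\QB$ is within $o(1)$ of its true law in total variation.

\emph{Step 2: a local minimizer under $\QB$.} Condition on $v$. Put $b^0=Yv$ and $A=\supp(v)$. The density defining $\QB$ involves $X$ only through $Xv$. So $X$ keeps its Gaussian law on the orthogonal complement of $v$ in $\RB^{S^c}$, and this part is independent of
\[
Xb^0\sim N\Big(\frac{y}{1+\epsilon_0^2},\ \frac{\omega^2}{n(1+\epsilon_0^2)}I_n\Big).
\]
In particular, w.h.p.\ $\|y-Xb^0\|\le3\omega=o(R)$. Let $\Pi$ be the projection orthogonal to $Xb^0$. By \eqref{eq:gordon} and $m\le(1-\eta)n$, w.h.p.
\[
c\|h\|\le\|\Pi Xh\|\le\|Xh\|\le3\|h\|\quad\text{for all }h\in\RB^A\text{ with }h\perp v .
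\]
Consider the set $\mathcal N=\{b\in\RB^A:\|X(b-b^0)\|\le R\}$. Write its points as $b=(1+t)b^0+h$ with $h\perp v$. The last display gives
\[
\|h\|\le CR,\qquad|t|\le\frac{CR}{a\sqrt k}=o(1).
\]
Thus $\mathcal N$ is compact, and its points have norm $(1+o(1))Y$.

Call $j\in A$ regular if $|h_j|\le\eta M/2$. For regular $j$, both $b_j$ and $b_j^0$ lie in $[(1-2\eta)M,(1+2\eta)M]$. On this interval $P'\le Q\lambda ka/(mM)$. For the other $j\in A$ we have $|b_j|+b_j^0\le Ch_j^2/M$. Hence, uniformly on $\mathcal N$,
\begin{align}
\Big|\sum_jP(|b_j|)-\sum_jP(b_j^0)\Big|
&\le\frac{Q\lambda ka}{mM}\big(2mM|t|+\sqrt m\|h\|\big)+\frac{C\lambda\|h\|^2}{M}\notag\\
&\le CQ\lambda\sqrt k\,R+\frac{C\lambda R^2}M=o(R^2),\label{eq:osc}\\
\sum_j|b_j|P'(|b_j|)&\le(1+2\eta)Q\lambda ka+o(R^2).\label{eq:vir}
\end{align}

Let $\tilde b$ minimize $F$ on $\mathcal N$, and put $r=y-X\tilde b$. From $F(\tilde b)\le F(b^0)$ and \eqref{eq:osc} we get $\|r\|=o(R)$. So $\|X(\tilde b-b^0)\|=o(R)$, and $\tilde b$ is a local minimizer of $F$ on $\RB^A$. The columns outside $A\cup S$ are independent of $r$, and $\|r\|=o(\lambda\sqrt d)$. By \eqref{eq:tail} and Lemma~\ref{lem:ext}, $\tilde b$ is w.h.p.\ a local minimizer on $\RB^{S^c}$. Stationarity on $\RB^A$ gives $y^Tr=\|r\|^2+\sum_j|\tilde b_j|P'(|\tilde b_j|)$. By \eqref{eq:vir}, (ii) and (iii), there is a deterministic sequence $\delta_n\to0$ such that
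\begin{equation}\label{eq:good}
0\le y^Tr\le(1-\eta)\lambda ka,\qquad\|r\|\le\delta_n\lambda\sqrt d,\qquad\big|\|\tilde b\|-Y\big|\le\delta_nY .
\end{equation}

\emph{Step 3: the relevant columns.} Consider the event that $F$ has a local minimizer on $\RB^{S^c}$ satisfying \eqref{eq:good}. It depends only on $(y,X_{S^c})$. By Steps~1 and~2, it holds w.h.p.\ under the true law. Choose such a minimizer as a function of $(y,X_{S^c})$. Since $W^2\ge ka^2$, \eqref{eq:true} gives w.h.p.
\[
\max_{j\in S}|x_j^Tr|\le(1-\eta+2\delta_n)\lambda<\lambda .
\]
By Lemma~\ref{lem:ext}, this point is a local minimizer of $F$ on $\RB^p$.
\end{proof}

\section{The Proofs}

\subsection{The Proof of Lemma~\ref{lem:key}}

Let $z=-\nabla L(b)$. Then $\|z\|_\infty\le\lambda$ and $z_jb_j=|b_j|P'(|b_j|)\ge0$. By convexity, $L(b)+z^Tb\le L(v)+z^Tv$ for every $v$. This gives \eqref{eq:key1}. Taking $v=b^*$, we see that the left side of \eqref{eq:key2} is at most $L(b^*)+z_S^T(b^*-b)_S$. The last term is bounded by both $\lambda\|b^*\|_1$ and $\lambda\|\Delta_S\|_1$. \qed

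\subsection{The Proof of Theorem~\ref{thm:det}}

Here $\zeta=\lambda\alpha\le\gamma/2$. By \eqref{eq:key1}, every critical point satisfies
\[
N(b)\le\sum_j\min\{1,\alpha|b_j|\}\le\frac1{\kappa_0}\sum_j\psi(\alpha|b_j|)\le\frac{\alpha F_1}{\kappa_0\lambda}\le\frac{d_0}{16}.
\]
So Lemma~\ref{lem:local} applies to all critical points. A global minimizer exists because $F$ is coercive. \qed

\subsection{The Proof of Theorem~\ref{thm:many}}

We first find many nearly singular square submatrices. Set aside one column $x_0$ and $n-1$ pairs of columns, all distinct and outside $S$. Each word $w\in\{0,1\}^{n-1}$ of even weight selects one column from each pair. Let $\nu_w$ be a unit normal to the selected columns. Put $\epsilon=2^{-n/2}$, and let $Z$ count the words with $|\nu_w^Tx_0|\le\epsilon$. Each word is counted with probability $q\sim2\epsilon\sqrt{n/(2\pi)}$. Thus $\EB Z=2^{n-2}q$ is of order $\sqrt n\,2^{n/2}$.

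Two distinct words differ in $i\ge2$ places. Given the shared columns, their normals are, up to sign, independent and uniform on the sphere of an $(i+1)$-dimensional space. The angle $\varphi$ between them has density proportional to $\sin^{i-1}\varphi$. Bounding a bivariate normal density by its maximum, we see that both words are counted with probability at most
\[
\frac{4\epsilon^2n}{2\pi}\,c_i,\qquad\text{where}\quad
c_i=\EB\frac1{\sin\varphi}=\frac{\int_0^\pi\sin^{i-2}\varphi\,d\varphi}{\int_0^\pi\sin^{i-1}\varphi\,d\varphi}.
\]
The $c_i$ are bounded and tend to $1$, and all but a vanishing fraction of the pairs have $i\ge n/3$. Hence $\EB Z^2\le(1+o(1))(\EB Z)^2$, and $Z/\EB Z\to1$ in probability.

Fix a word, and let $A$ index its selected columns together with $x_0$. Let $g_j$ be the rows of $X_A^{-1}$. Write $x_0=\sum_{j\ne0}\beta_jx_j+(\nu_w^Tx_0)\nu_w$, where the sum is over the selected columns. Given these columns, each $\beta_j$ is a centered Gaussian variable with variance at least $1/(n\|x_j\|^2)$, and it is independent of $\nu_w^Tx_0$. Given $X_A$, we have $g_j^Ty\sim N(0,W^2\|g_j\|^2/n)$. So, conditionally on the word being counted, with probability $1-O(n^{-1/2})$,
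\begin{equation}\label{eq:nondeg}
|\beta_j|\ge n^{-2}\quad(j\in A\setminus\{0\}),\qquad|g_j^Ty|\ge n^{-2}W\|g_j\|\quad(j\in A).
\end{equation}
By Markov's inequality, w.h.p.\ at least $2^{n/2}$ counted words satisfy \eqref{eq:nondeg}.

Take such a word. Applying $g_j$ to $x_0-\sum_{i\ne0}\beta_ix_i$, which has norm at most $\epsilon$, gives $\|g_j\|\ge n^{-2}2^{n/2}$ for all $j\in A$. Hence $b_j^0=g_j^Ty$ satisfies $|b_j^0|/2\ge2^{n/3}W$. Parametrize $\RB^A$ by the residual $r$, so that $b_j=b_j^0-g_j^Tr$. On the ball $\|r\|\le W/(2n^2)$,
\[
|b_j-b_j^0|\le n^2|b_j^0|\,\|r\|/W\le|b_j^0|/2 .
\]
By \eqref{eq:sublog}, the total penalty on this ball differs from its value at $r=0$ by at most
\[
\frac{n^2\|r\|}{W}\sum_{j\in A}|b_j^0|\,P'(|b_j^0|/2)\le2n^{-3}\min\{\lambda,W\}\,\|r\| .
\]
A minimizer of $F$ on the ball therefore has $\|r\|\le4n^{-3}\min\{\lambda,W\}$, and so it is interior. On $\mathcal E$ it has $|x_j^Tr|\le2\|r\|<\lambda$ for all $j$. By Lemma~\ref{lem:ext}, it is a local minimizer on $\RB^p$. Its support is exactly $A$, so distinct words give distinct spurious minimizers. \qed

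\subsection{The Proof of Theorem~\ref{thm:log}}

(a) Since $\psi$ is continuous and positive on $[1,\infty)$ and $\kappa>0$, we have $\kappa_0>0$. By \eqref{eq:D}, $d=o(D(\theta))$. So $V\le(1-5\epsilon)\kappa D(\theta)$ for some fixed $\epsilon\in(0,1/5)$, and $V/d=O(\theta)$. Choose $K\ge1$ such that $\psi\ge(1-\epsilon)\kappa$ on $[K,\infty)$.

We work on $\mathcal E$. If a critical point had $T\ge e^{(1-\epsilon)\theta}$, then Lemma~\ref{lem:spread} and the concavity of $D$ would give
\[
V\ge(1-2\epsilon)(1-\epsilon)^2\kappa D(\theta)\ge(1-4\epsilon)\kappa D(\theta),
\]
a contradiction. So every critical point has $T\sqrt{kd}\le de^{-\epsilon\theta}=o(d)$. The second inequality in \eqref{eq:budget} now gives
\[
N(b)\le\frac1{\kappa_0}\sum_{j\notin S}\psi(t_j)\le\frac{\lambda\alpha+o(1)}{\kappa_0}\,d_0\le\frac{d_0}{16}.
\]
Uniqueness follows from Lemma~\ref{lem:local}, and existence from coercivity.

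(b) We apply Lemma~\ref{lem:decoy} with a small fixed $\eta$ and
\[
m=\lceil(1+2\eta)D(\theta)\rceil,\qquad M=a\sqrt{k/m},\qquad R=\lambda\sqrt d .
\]
We have $a/\lambda\ge\alpha a\asymp D(\theta)/k\gg d/k$ and $M/\lambda\ge\alpha M\asymp\sqrt{D(\theta)/k}\to\infty$. In particular, $n\sigma^2\le\lambda^2d\le ka^2$. By \eqref{eq:D} and the hypothesis on $\lambda\alpha$,
\[
u=\log(a/\lambda)-\theta=(1+o(1))\theta .
\]
Together with $D(\theta)\le n/3$, this gives (i). Next,
\[
Q=\frac{m\,\psi((1-2\eta)\alpha M)}{(1-2\eta)\,\alpha ka}\to\frac{(1+2\eta)\,\kappa}{(1-2\eta)\,\kappa'},
\]
so (ii) holds if $\eta$ is small. Condition (iii) follows from $k=o(d)$ and the bounds on $a/\lambda$ and $M/\lambda$. The resulting minimizer has norm $(1+o(1))\|b^*\|$. \qed

\subsection{The Proof of Theorem~\ref{thm:opt}}

(a) Differentiating \eqref{eq:star} gives
\begin{equation}\label{eq:psistar}
\psi(t)=\frac t{1+t}\cdot\frac{n}{(1+\ell)\,D\big(1+\log(1+t)\big)} .
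\end{equation}
Since $n/(1+\ell)\asymp d$, we have $\lambda\alpha\to0$ and $V=(1-\delta+o(1))\,n/(1+\ell)=O(d)$. By \eqref{eq:psistar} and the concavity of $D$, for $T>K\ge1$,
\[
D(\log T)\inf_{K\le t\le T}\psi(t)\ge\frac{K}{1+K}\cdot\frac{\log T}{1+\log(1+T)}\cdot\frac n{1+\ell}.
\]
Fix $\epsilon$ and $K$ with $(1-2\epsilon)K/(1+K)>1-\delta/2$. Lemma~\ref{lem:spread} then shows that on $\mathcal E$ every critical point has $T\le T_0$, for a constant $T_0\ge1$.

By \eqref{eq:budget}, it follows that $\sum_{j\notin S}\psi(t_j)=o(d)$. At most $d/1024$ indices $j\notin S$ have $t_j>32T_0$. By \eqref{eq:jensen} with $32T_0$ in place of $K$, the remaining $t_j$ with $j\notin S$ sum to $o(d)$. Since $\zeta\le2\lambda\alpha$,
\[
N(b)\le\sum_{j\notin S}\min\{1,2t_j\}\le\frac d{1024}+o(d)\le\frac{d_0}{16}.
\]
Lemma~\ref{lem:local} gives uniqueness. Existence holds because $\Phi_\star$ is unbounded.

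Now let $b^*$ be flat. Then $\alpha a\asymp d/k$, so $1+\log(1+\alpha a)=2\theta+O(1)$. Substituting \eqref{eq:psistar} into $P'(a)=\lambda\psi(\alpha a)/(\alpha a)$ gives the stated value of $P'(a)$. The unique critical point is w.h.p.\ the one in Lemma~\ref{lem:witness}. Since $\lambda=o(a)$, its support is $S$ and $|\hat b_j|=(1+o(1))a$ uniformly on $S$. Hence $|z_j|=(1+o(1))P'(a)$ on $S$, and \eqref{eq:bias} gives the last claim.

(b) Put $u_0=\log(a/\lambda)$, so that $2\theta\le u_0=O(\ell)$. We apply Lemma~\ref{lem:decoy} with a small fixed $\eta$ and
\[
m=\lceil(1+2\eta)D(u_0)\rceil,\qquad M=\frac a{1-2\eta},\qquad R=\lambda\sqrt d .
\]
By \eqref{eq:D}, $u=u_0+O(\log u_0)$. Moreover, $D(u_0)\le(1-c)n$ because $u_0=O(\ell)$, and $m\ge k$. This gives (i) for small $\eta$. The hypothesis on $P'(a)$ gives
\[
Q\le(1+o(1))\,\frac{(1+2\eta)(1-\delta)}{1-2\eta},
\]
so (ii) holds for small $\eta$. Condition (iii) and the inequality $n\sigma^2\le ka^2$ follow from $a/\lambda\gg d/k\to\infty$ and $n\sigma^2\le\lambda^2d$. \qed

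\subsection{The Proof of Theorem~\ref{thm:oracle}}

(a) Theorem~\ref{thm:log}(a) applies with $\kappa=1$ and $\kappa_0=1/2$. The unique critical point is w.h.p.\ the one in Lemma~\ref{lem:witness}. Since $\lambda=o(a)$, it has support $S$ and $|\hat b_j|\ge a/2$ on $S$. By \eqref{eq:bias}, w.h.p.
\[
\frac{\|\hat b-\hat b^o\|}{\sqrt k}\le2P'(a/2)\le\frac{4\lambda}{\alpha a}\le\frac{160\lambda^2}a+\frac{8\lambda k}{D(\theta)} .
\]
The first term is $o(\sigma)$ because $a\gg\sigma\log p$. By \eqref{eq:D} and $n\gg n_\star$,
\[
\frac{D(\theta)}k\ge\frac d{4k}\log\frac dk\gg\sqrt{\log p},
\]
so the second term is also $o(\sigma)$.

(b) Let $\hat b$ be a critical point with the oracle property. We first show that
\begin{equation}\label{eq:nec}
P'(2a)=o(\sigma)\qquad\text{and}\qquad\lambda\ge\tfrac13\sigma\sqrt{\log p}.
\end{equation}
We have $\|\hat b-b^*\|=O_P(\sigma\sqrt k)=o_P(a\sqrt k)$. So w.h.p.\ at least $k/2$ indices in $S$ have $0<|\hat b_j|\le2a$. By \eqref{eq:bias}, $\sqrt{k/2}\,P'(2a)\le\|z_S\|=o_P(\sigma\sqrt k)$, which gives the first claim.

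For the second, let $r^o=y-X\hat b^o$, so that $\|r^o\|^2=(1+o_P(1))n\sigma^2$. Given $(X_S,\varepsilon)$, the variables $x_j^Tr^o$ with $j\notin S$ are independent centered Gaussians with variance $\|r^o\|^2/n$. W.h.p.\ $p^{7/8-o(1)}$ of them exceed $\frac12\sigma\sqrt{\log p}$. This number is larger than $k$ by \eqref{eq:H}. Let $\bar x$ be the average of the first $k$ such columns. As $r^o$ is orthogonal to the span of $X_S$, the selection does not affect the projections of the columns onto this span. So the projection of $\bar x$ has expected squared norm $1/n$. Criticality now gives
\[
\lambda\ge\bar x^T(y-X\hat b)=\bar x^Tr^o+\bar x^TX(\hat b^o-\hat b)\ge\tfrac12\sigma\sqrt{\log p}-o_P(\sigma),
\]
which proves \eqref{eq:nec}.

The hypotheses imply $n\sigma^2\le ka^2$. By passing to subsequences, it suffices to treat two cases.

If $\lambda>2a$, then \eqref{eq:tail} and \eqref{eq:true} with $r=y$ give $\|X^Ty\|_\infty\le(1+o(1))a<\lambda$ w.h.p. So $0$ is a spurious local minimizer by Lemma~\ref{lem:ext}.

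If $\lambda\le2a$, put $m=\lceil C_1d\log\log p\rceil$ with a constant $C_1$ chosen below. Then $m=o(n)$, and $m=O(k\sqrt{\log p})$ because $n=O(n_\star)$. By \eqref{eq:nec}, $mP'(2a)=o(\lambda k)$. Choose $g\to\infty$ with $g\le\log p$ and $g^3mP'(2a)\le\lambda k$. We apply Lemma~\ref{lem:decoy} with
\[
\eta=1/8,\qquad M=ga,\qquad R=\lambda\sqrt k/g .
\]
Then $Q\le g^{-2}$, and (ii) and (iii) follow. Since $a/\lambda\le(\log p)^{O(1)}$ and eventually $m/k\le\log p$,
\[
u=\log\big(g^2(a/\lambda)\sqrt{m/k}\big)\le C_2\log\log p,
\]
where $C_2$ does not depend on $C_1$. By \eqref{eq:D}, the choice $C_1=3C_2$ gives (i). \qed

\subsection{The Proof of Corollary~\ref{cor}}

In each case $F$ is coercive, it has exactly one critical point, and $\zeta<\gamma\le\min_j\|x_j\|^2$. Neither algorithm increases $F$, so the iterates are bounded. It suffices to show that every limit point $\bar b$ is critical.

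In coordinate descent each subproblem is strongly convex. So one sweep is a continuous map $\mathcal S$ with $F(\mathcal Sb)\le F(b)-c\|\mathcal Sb-b\|^2$. Hence $\mathcal S\bar b=\bar b$. This means that $\bar b$ minimizes $F$ in each coordinate, and so it is critical.

For reweighting, let
\[
H(v,b)=L(v)+\sum_j\big\{P(|b_j|)+P'(|b_j|)(|v_j|-|b_j|)\big\}.
\]
By concavity, $F(b^{(t+1)})\le H(v,b^{(t)})$ for every $v$. The values $F(b^{(t)})$ converge to $F(\bar b)$, so $H(\bar b,\bar b)=F(\bar b)\le H(v,\bar b)$ for every $v$. The optimality condition for the convex function $H(\cdot,\bar b)$ says that $\bar b$ is critical. \qed

\end{document}
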